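# The Price of Heterogeneous Mirror Maps in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of multipliers minimize a sum of nonsmooth convex functions over a graph with error $O(1/T)$ after $T$ communication rounds, whereas mirror descent reaches only $O(1/\sqrt T)$. The faster rate is usually derived with the same mirror map at every vertex. We determine what is lost without this agreement. Suppose that each vertex privately holds a quadratic mirror map suited to the entire problem, and that the induced norms differ by a factor of at most $\kappa$. On every graph of diameter $D$, the optimal error in high dimension is
$$\Theta\big(\min\{\kappa D/T,\ \sqrt{D/T}\}\big).$$
The lower bound holds for all randomized protocols with unlimited local computation, with no span or oracle assumption. It persists until $n^2/\mathrm{poly}(T/D)$ bits are exchanged, where $n$ is the dimension, which is nearly the cost of transmitting a mirror map. We also show that mirror averaging with two arbitrarily close mirror maps can make the Bregman parallel direction method of multipliers (PDMM) diverge.

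## I. Introduction

Many tasks in networked estimation, learning and control require the $m$ vertices of a connected graph to solve
$$\underset{u\in\mathbf R^n}{\text{minimize}}\quad F(u)=\sum_{i=1}^m f_i(u),\tag{1}$$
where the convex function $f_i$ is private to vertex $i$. The main cost is usually the number of rounds in which neighbors exchange messages.

For Lipschitz functions, mirror descent [2] reaches accuracy $\epsilon$ in $O(1/\epsilon^2)$ rounds, and only one vertex needs to know the mirror map. PDMM [3] and related primal-dual methods [4], [5] need only $O(1/\epsilon)$ rounds, because every vertex solves a proximal subproblem between exchanges.

Building on Bregman ADMM [6], Yu, Açıkmeşe and Mesbahi [1] introduced mirror averaging and used it to adapt PDMM to the geometry of a problem. They analyze a common mirror map and remark, without proof, that their results extend to heterogeneous strongly convex ones. Recent decentralized Bregman methods [7], [8] still assume a common map. The extension matters because a good geometry is often learned from local data, and even a quadratic mirror map takes about $n^2$ numbers to transmit.

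Known lower bounds do not settle whether the fast rate survives. The $\Omega(1/\epsilon)$ bounds of [5], [9], [10], [11] concern a common Euclidean geometry, and they restrict vertices to linear-span updates or oracle calls. The unrestricted bound in [9] covers one round. Bit-complexity bounds such as [12], [13], [14] measure dependence on dimension, precision or number of constraints, and do not give this rate.

In this paper, we find the optimal rate with heterogeneous quadratic mirror maps on every graph. Our assumptions favor the vertices: any one of their maps, if shared, would give error $O(D/T)$. Even so, a sufficiently large mismatch makes plain mirror descent optimal. Neither local computation nor compression of the maps helps, short of sending almost as many bits as a map contains. The same argument shows that $D/T$ is optimal for a common Euclidean map even with exponentially long messages. To our knowledge, that bound has previously been published only in restricted models.

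§II fixes notation and the communication model. §III examines heterogeneous versions of PDMM and introduces the communication problem behind the lower bound. §IV states the matching bounds, §V gives an explicit example, and §VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Background

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. We set $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Logarithms are to base 2. The *density* of a subset $\mathcal S$ of a finite set $\Omega$ is $|\mathcal S|/|\Omega|$. The subdifferential and the conjugate of a convex function $f$ are $\partial f$ and $f^*$.

### B. Mirror maps and Bregman divergence

A mirror map $\phi$ induces the divergence $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. Vertex $i$ holds the map
$$\phi_i(u)=\tfrac12\|u\|_i^2=\tfrac12u^\top Q_iu,\qquad Q_i\succ0,$$
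so that $B_{\phi_i}(u,v)=\frac12\|u-v\|_i^2$. The dual norm is denoted by $\|\cdot\|_{i,*}$.

### C. Entropy

Let $V$ take values in a finite set $\Omega$. Its *deficit* given $Z$ is $\Delta=\log|\Omega|-H(V\mid Z)$. Replacing $Z$ by a function of $Z$ cannot increase the deficit. We use three standard facts [15].

**(E1)** Let $V_1,\dots,V_N$ be uniform and independent of each other and of $Z$. If $X$ is a string of $M$ bits, then the deficits of $V_1,\dots,V_N$ given $(Z,X)$ sum to at most $M$. This follows from subadditivity.

**(E2)** The expected total variation distance between the law of $V$ given $Z$ and the uniform law is at most $\sqrt\Delta$. This follows from Pinsker's inequality.

**(E3)** If the set $\mathcal S_Z$ is determined by $Z$ and has density at most $\beta<1$, then $\Pr(V\in\mathcal S_Z)\le(\Delta+1)/\log(1/\beta)$. This is Fano's inequality for lists.

### D. Graphs and protocols

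Let $\mathcal G$ be a connected undirected graph on $[m]$ with diameter $D\ge1$. A *$(T,M)$-protocol* runs for $T\geq1$ rounds. In each round, every vertex sends a bit string to each neighbor. The lengths are fixed in advance and total at most $M$ over all edges and rounds.

A message from vertex $i$ may be any function of $(f_i,\phi_i)$, the messages it has received, and shared randomness. In particular, a vertex knows its own function completely. Finally, vertex 1 outputs a point $\hat u$, whose *error* is $F(\hat u)-\min F$.

## III. PDMM with Heterogeneous Mirror Maps

We first test mirror averaging with private maps, then describe a method that does converge, and finally isolate the obstacle to anything faster.

### A. Mirror averaging

Algorithm 1 is the method of [1], with its optional proximal term set to zero and with vertex $i$ using $\phi_i$. The matrix $P$ is a symmetric, stochastic, irreducible and positive semidefinite matrix on $\mathcal G$. No heterogeneous algorithm is spelled out in [1]. This is the reading in which no vertex needs another vertex's map.

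> **Algorithm 1: Bregman PDMM with private mirror maps**
>
> Given $\rho,\tau>0$, every vertex $i$ repeats
> $$y_i^{(t)}=\arg\min_y\sum_jP_{ij}B_{\phi_i}(y,x_j^{(t)}),$$
> $$x_i^{(t+1)}=\arg\min_x\ f_i(x)+\Big\langle x,\ \nu_i^{(t)}-\sum_jP_{ij}\nu_j^{(t)}\Big\rangle+\rho B_{\phi_i}(x,y_i^{(t)}),$$
> $$\nu_i^{(t+1)}=\nu_i^{(t)}+\tau\Big(x_i^{(t+1)}-\sum_jP_{ij}x_j^{(t+1)}\Big).$$

**Proposition 1.** *Let $m=n=2$, $P_{ij}=1/2$, $0<\theta<1/2$, and*
$$Q_1=\begin{pmatrix}1&2\theta\\2\theta&1\end{pmatrix},\qquad Q_2=\begin{pmatrix}1&-2\theta\\-2\theta&1\end{pmatrix}.$$
*Let $f_1$ and $f_2$ be the indicator functions of the lines spanned by $(1,-\theta)$ and $(1,\theta)$. For all $\rho,\tau>0$, Algorithm 1 has an unbounded trajectory.*

The two functions are closed, proper and convex, the origin is a saddle point, and both maps are strongly convex. So the hypotheses of [1] do not suffice, however small the mismatch.

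### B. A convergent method

Convergence is restored if each vertex also updates its multiplier in its own geometry. Algorithm 2 is the method of Chambolle and Pock [16] with a separate metric for each block. We use it only to show that our lower bound is attained. The constants $L_i,L,R,\kappa$ are defined in Assumption 1 below.

> **Algorithm 2: Primal-dual method with private mirror maps**
>
> Set $\tau_i=L_i/(\kappa R)$, $\rho=\kappa L/R$, $z^{(-1)}=z^{(0)}=0$ and $\nu_i^{(0)}=0$. For $t=0,\dots,S-1$:
>
> 1. Vertex 1 broadcasts $y^{(t)}=2z^{(t)}-z^{(t-1)}$.
> 2. Every vertex with $L_i>0$ computes
> $$x_i^{(t+1)}=\arg\min_x\ f_i(x)-\langle\nu_i^{(t)},x\rangle+\tau_iB_{\phi_i}(x,y^{(t)}),$$
> $$\nu_i^{(t+1)}=\nu_i^{(t)}+\tau_iQ_i\big(y^{(t)}-x_i^{(t+1)}\big).$$
> 3. Vertex 1 collects $g^{(t+1)}=\sum_i\nu_i^{(t+1)}$ and sets
> $$z^{(t+1)}=\arg\min_{\|z\|_1\le R}\ \langle g^{(t+1)},z\rangle+\rho B_{\phi_1}(z,z^{(t)}).$$
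>
> Output the average of $z^{(1)},\dots,z^{(S)}$.

Here and below, $\|\cdot\|_1$ is the norm of vertex 1. On a breadth-first tree, an iteration takes at most $2D$ rounds and sends one vector in each direction along each tree edge.

### C. Hidden chains

Our lower bound reduces to the following problem between two players, Alice and Bob. Fix a finite set $\Sigma$ of *keys* and integers $K\ge4$ and $W,N\ge2$.

Alice holds a *table* of pairs $(a_{kw},b_{kw})\in\Sigma^2$ for $k\in[K]$ and $w\in[W]$. Bob holds a complete $N$-ary *tree* of depth $K-1$, in which every edge $e$ has a label $(b_e,a_e)\in\Sigma^2$. Initially all keys are independent and uniform.

Independently, draw a uniform $J\in[W]^K$ and a uniform root-to-leaf path $I\in[N]^{K-1}$. Define
$$p_0=a_{1J_1},\qquad p_k=(b_{kJ_k},\,a_{k+1,J_{k+1}})\quad(1\le k<K).$$
Label Bob's root with $p_0$, and overwrite the label of the $k$-th edge of $I$ with $p_k$. We call these labels *planted*. Neither player is told $I$ or $J$.

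An *exchange* is a message from Alice followed by a message from Bob. The players can follow the chain at the speed of one link per exchange. The next lemma says that they cannot skip to its end.

**Lemma 1.** *Consider a deterministic protocol with $K-2$ exchanges, whose message lengths are fixed and total at most $M\le\sqrt N$ bits. Suppose that its transcript determines a set $\mathcal S\subseteq\Sigma$ of density at most $N^{-1/12}$. Then*
$$\Pr(b_{KJ_K}\in\mathcal S)\le K\Big(2N^{-1/12}+\frac{12(M/W+1)}{\log N}\Big).\tag{2}$$

**Remark 1.** The problem combines pointer chasing [17], pointers hidden as set intersections [18], and the asymmetry of lopsided set disjointness [19]. The asymmetry is needed here. Alice's table must fit into a quadratic form, which forces $W<n$, so a single vector message has room for information about every entry. Inequality (2) remains useful for $M$ up to about $W\log N/K$, and this can be close to $n^2$.

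## IV. Convergence and Optimality

The following conditions define our problem class.

**Assumption 1.**

(a) Each $f_j:\mathbf R^n\to\mathbf R$ is convex and is $L_j$-Lipschitz in $\|\cdot\|_i$ for every $i$. Vertex $j$ knows $L_j$, and $\sum_jL_j\le L$.

(b) For every $i$, the function $F$ has a minimizer with $\|u\|_i\le R$.

(c) $\|u\|_i\le\kappa\|u\|_j$ for all $i,j,u$.

(d) $n^{-1}|u|\le\|u\|_i\le n|u|$ for all $i,u$.

The graph and the constants $L,R,\kappa$ are public. Conditions (a) and (b) say that each vertex's map suits the whole problem. Condition (c) measures the mismatch, with $\kappa=1$ for a common map. Condition (d) is used only to round messages to finitely many bits.

We begin with the rate that existing methods achieve.

**Theorem 1.** *Suppose that Assumption 1 holds and $S=\lfloor T/(2D)\rfloor\ge1$. The better of Algorithm 2 and mirror descent, with rounded messages, uses at most $T$ rounds and $O(mnS\log(mnS))$ bits, and has error at most*
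$$2LR\min\{\kappa/S,\ 1/\sqrt S\}.$$

Our main result is that no protocol improves on this rate.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix any connected graph, $L,R>0$ and $\kappa\ge1$. Let $K=\lceil4T/D\rceil+3$ and $n\ge CK^{12}$, and consider any randomized $(T,M)$-protocol.*

*(i) If $M\le n^2/(CK^{11})$, then on some instance satisfying Assumption 1, with probability at least $1/2$,*
$$F(\hat u)-\min F\ \ge\ \frac{LR}{64}\min\Big\{\frac\kappa K,\ \frac1{\sqrt K}\Big\}.$$

*(ii) If $M\le2^{n/(CK^5)}$, then on some instance satisfying Assumption 1 with every $\phi_i=\frac12|\cdot|^2$, the error is at least $LR/(64K)$ with probability at least $1/2$.*

We outline the argument. The keys are nearly orthogonal unit vectors. Alice's mirror map favors the subspace spanned by the sums $a_{kw}+b_{kw}$. Each subgradient of Bob's function is built from alternating sums of keys along paths of his tree.

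Such a sum has length about $\sqrt K$, but its projection onto Alice's subspace has length $O(1)$. The planted keys cancel in pairs, and the other keys are nearly orthogonal to the subspace. Bob's function is therefore well conditioned in a geometry that he does not know, and every good solution reveals the last key of the chain. Finally, we join two copies of the construction with opposite roles, so that every vertex holds a suitable map.

Let $\mathcal E(T,M)$ be the infimum over $(T,M)$-protocols of the worst-case expected error under Assumption 1. The two theorems determine it on both sides of a threshold near $n^2$ bits.

**Corollary 1.** *Let $C$ be a sufficiently large absolute constant, $T\ge4D$ and $n\ge CK^{12}$. Up to absolute constant factors,*
$$\frac{\mathcal E(T,M)}{LR}\asymp\begin{cases}\min\{\kappa D/T,\ \sqrt{D/T}\},&CmnK\log(mn)\le M\le n^2/(CK^{11}),\\[4pt] D/T,&Cmn^2\log(mn)\le M\le2^{n/(CK^5)}.\end{cases}$$

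In the first regime, accuracy $\epsilon LR$ takes $\Theta(D\min\{\kappa/\epsilon,1/\epsilon^2\})$ rounds. Once $\kappa\ge1/\epsilon$, complete knowledge of the local functions is worth no more than subgradient evaluations.

**Remark 2.** The $O(\sqrt{D/T})$ rate of mirror descent holds for general strongly convex mirror maps and needs a suitable map at only one vertex. Theorem 2 shows that this rate is also optimal for that larger class of problems.

**Remark 3.** Assumption 1(b) bounds the distance to the solution set. In the instance of Theorem 2(i), different vertices have different nearest minimizers. We have not proved the bound for arbitrary protocols when one minimizer is required to serve all vertices. The next section proves it in that case for two vertices and the usual class of span methods.

## V. An Explicit Example

Let $\mathc G$ be a single edge, $K=T+1$, $n=2K$ and $1\le\kappa\le\sqrt K$. In the spirit of the chain constructions of [2], [9], [10], define
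$$f_1(u)=\max_{0\le l\le K}\sum_{k=1}^l(u_{2k}-u_{2k-1}),$$
$$f_2(u)=\max\Big\{-1,\ \max_{0\le l<K}\Big[u_1+\sum_{k=1}^l(u_{2k+1}-u_{2k})\Big]\Big\}.$$
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\{u:u_{2k-1}=u_{2k},\ k\le K\}$ and $\{u:u_{2k}=u_{2k+1},\ k<K\}$. Set
$$\|u\|_i^2=|\Pi_iu|^2+\kappa^2|u-\Pi_iu|^2.$$

In a *span method*, vertex $i$ starts with the zero vector and may send any vectors it has. It creates new vectors in three ways: by linear combination, by applying $Q_i^{\pm1}$, and by minimizing $f_i+\langle v,\cdot\rangle+\rho B_{\phi_i}(\cdot,y)$ for vectors $v,y$ that it has and any $\rho>0$. Algorithms 1 and 2, started at zero, are span methods.

**Proposition 2.** *This instance satisfies Assumption 1 with $L=4\sqrt K/\kappa$, $R=\sqrt{2K}$ and the same minimizer $-\mathbf 1$ for both vertices. After $T$ rounds, every vector produced by a span method has error at least $\kappa LR/(6K)$.*

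## VI. Conclusions

With heterogeneous quadratic mirror maps, the optimal number of communication rounds grows linearly in their mismatch until it equals that of mirror descent. This holds on every graph and for all protocols, unless the vertices spend nearly enough bits to share a map. We did not optimize the powers of $K$. It remains open to locate the bit threshold exactly, and to remove the span restriction when a common minimizer is required.

## Appendix

Two standard tail bounds are needed.

**Lemma 2.** *Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. For a unit vector $e$ and an orthogonal projection $\Pi$ of rank $r$,*
$$\Pr(|\langle v,e\rangle|>\eta)\le2\exp(-d\eta^2/2),\qquad\Pr(|\Pi v|>\eta)\le2^{r/2}\exp(-d\eta^2/4).$$

*Proof.* The first bound is Hoeffding's inequality. For a standard Gaussian vector $\gamma$,
$$\mathbb E\exp(d|\Pi v|^2/4)=\mathbb E\exp\big(\sqrt{d/2}\,\langle\Pi\gamma,v\rangle\big)\le\mathbb E\exp(|\Pi\gamma|^2/4)=2^{r/2}.$$
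Markov's inequality gives the second bound. ∎

### A. Proposition 1

*Proof.* By reflection symmetry, Algorithm 1 preserves states of the form
$$x_1=\xi(1,-\theta),\qquad x_2=\xi(1,\theta),\qquad\nu_1=-\nu_2=(0,-\lambda).$$
Both mirror averages equal $(\xi,0)$, and the update is
$$\xi^+=\frac{(1-2\theta^2)\xi-\theta\lambda/\rho}{1-3\theta^2},\qquad\lambda^+=\lambda+\tau\theta\xi^+.$$
This linear map has determinant $(1-2\theta^2)/(1-3\theta^2)>1$, so its powers are unbounded. The vector $(\xi,\lambda)=(1,0)$ and its image span the plane. Hence the orbit of $(1,0)$ is unbounded. ∎

### B. Lemma 1

*Proof.* Put $\beta=N^{-1/12}$ and $\zeta=(M/W+1)/\log(1/\beta)$. Let $\mathbb P_k$ be the law of the experiment in which only $p_0,\dots,p_k$ are planted, with expectation $\mathbb E_k$. The actual law is $\mathbb P_{K-1}$.

Let $\mathcal A$ be Alice's table. Let $X_k$ be the transcript through her $k$-th message, and let $Y_k$ be Bob's reply. We take her $(K-1)$-th message to be empty. Define $\delta_k$ to be the total variation distance between the laws of $(\mathcal A,J,I,X_k)$ under $\mathbb P_k$ and under $\mathbb P_{k-1}$.

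Since $X_1$ depends only on $\mathcal A$, we have $\delta_1=0$. We will show that
$$\delta_{k+1}\le\delta_k+2\beta+\zeta\qquad(1\le k\le K-2).\tag{3}$$

*Step 1: the likelihood ratio.* Work under $\mathbb P_k$, and let $V\in\Sigma^2$ be the label of edge $k+1$ of $I$. It is uniform and independent of $(\mathcal A,J,I)$ and of the other labels. Thus $\mathbb P_{k+1}$ is $\mathbb P_k$ conditioned on $V=p_{k+1}$, an event of probability $|\Sigma|^{-2}$.

Let $Z=(p_0,\dots,p_k,I,X_k)$. Given $(p_0,\dots,p_k,I)$, the tree is independent of $(\mathcal A,J)$. Fixing a transcript imposes one condition on the table and a separate condition on the tree. So the tree, and with it $(V,Y_k)$, is independent of $(\mathcal A,J)$ given $Z$.

Write $\pi(p)=\mathbb P_k(V=p\mid Z,Y_k)$. The likelihood ratio of $\mathbb P_{k+1}$ to $\mathbb P_k$ on $(\mathcal A,J,I,X_k,Y_k)$ is then $|\Sigma|^2\pi(p_{k+1})$. These variables determine $X_{k+1}$. Using the conditional independence once more,
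$$\delta_{k+1}=\mathbb E_k\,h_Z(p_{k+1}),\qquad h_Z(p):=\mathbb E_k\big[(1-|\Sigma|^2\pi(p))_+\mid Z\big]\in[0,1].$$

*Step 2: few labels can be detected.* Under $\mathbb P_k$, the $N$ labels just below node $(I_1,\dots,I_k)$ are uniform and independent of each other and of $(\mathcal A,J,I_1,\dots,I_k)$. The remaining coordinates of $I$ are independent of all these variables and of the transcript.

By (E1), the deficit of $V$ given $(\mathcal A,J,I,X_k,Y_k)$ is at most $M/N$. The same bound therefore holds given $(Z,Y_k)$. Let $\bar h_Z$ be the average of $h_Z$ over $\Sigma^2$. By (E2),
$$\mathbb E_k\bar h_Z\le\sqrt{M/N}\le\beta^3.$$

Set $\mathcal S_Z=\{p:h_Z(p)>\beta\}$ if the value of $Z$ has positive $\mathbb P_k$-probability and $\bar h_Z\le\beta^2$. Otherwise set $\mathcal S_Z=\emptyset$. By Markov's inequality, $\mathcal S_Z$ has density at most $\beta$, and $\mathbb P_k(\bar h_Z>\beta^2)\le\beta$. The event $p_{k+1}\in\mathcal S_Z$ is determined by $(\mathcal A,J,I,X_k)$. Therefore
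$$\delta_{k+1}\le2\beta+\mathbb P_k(p_{k+1}\in\mathcal S_Z)\le2\beta+\delta_k+\mathbb P_{k-1}(p_{k+1}\in\mathcal S_Z).$$

*Step 3: the next link avoids those labels.* Work under $\mathbb P_{k-1}$. Let $G$ consist of $I$, the indices $J_1,\dots,J_k$, and all of Alice's keys except the $2W$ keys $b_{k+1,w}$ and $a_{k+2,w}$. The pair $(J_{k+1},J_{k+2})$ is independent of $(\mathcal A,G,X_k)$, because no planted label involves it.

Apply (E1) to the $W$ pairs $(b_{k+1,w},a_{k+2,w+c})$, with indices taken modulo $W$, and average over $c$. This shows that $p_{k+1}$ has deficit at most $M/W$ given $(G,X_k,J_{k+1},J_{k+2})$. These variables determine $Z$. Hence (E3) gives $\mathbb P_{k-1}(p_{k+1}\in\mathcal S_Z)\le\zeta$, which proves (3).

*Step 4: the last key.* Under $\mathbb P_{K-2}$, the index $J_K$ is independent of $(\mathcal A,X_{K-1})$. By (E1) and (E3), $\mathbb P_{K-2}(b_{KJ_K}\in\mathcal S)\le\zeta$. Thus
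$$\mathbb P_{K-1}(b_{KJ_K}\in\mathcal S)\le\delta_{K-1}+\zeta\le K(2\beta+\zeta).\qquad∎$$

### C. Theorem 1

*Proof.* Functions with $L_i=0$ are constant and may be omitted. Let $u$ be a minimizer with $\|u\|_1\le R$, and let $\bar z$ be the output of Algorithm 2. Choose $\nu_i\in\partial f_i(\bar z)$ and define
$$g=\sum_i\nu_i,\qquad\mathcal L(z,\xi)=\sum_i\big(\langle\xi_i,z\rangle-f_i^*(\xi_i)\big),\qquad q(\xi)=\sum_i\frac{\|\xi_i\|_{i,*}^2}{2\tau_i}.$$
Since $\kappa^2\sum_i\tau_i\le\rho$, Young's inequality and Assumption 1(c) give
$$\Big\langle\sum_i\xi_i,\ z\Big\rangle\le q(\xi)+\frac\rho2\|z\|_1^2.\tag{4}$$

Write $\Delta^{(t)}=z^{(t)}-z^{(t-1)}$. Optimality in step 2 of the algorithm means that $\nu_i^{(t+1)}\in\partial f_i(x_i^{(t+1)})$, or equivalently $x_i^{(t+1)}\in\partial f_i^*(\nu_i^{(t+1)})$. Expanding squares gives
$$\sum_i\big(f_i^*(\nu_i^{(t+1)})-f_i^*(\nu_i)\big)\le\langle g^{(t+1)}-g,y^{(t)}\rangle+q(\nu-\nu^{(t)})-q(\nu-\nu^{(t+1)})-q(\nu^{(t+1)}-\nu^{(t)}).$$
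Similarly, optimality in step 3 gives
$$\langle g^{(t+1)},z^{(t+1)}-u\rangle\le\frac\rho2\big(\|u-z^{(t)}\|_1^2-\|u-z^{(t+1)}\|_1^2-\|\Delta^{(t+1)}\|_1^2\big).$$
The Lyapunov function
$$V(t)=\frac\rho2\|u-z^{(t)}\|_1^2+q(\nu-\nu^{(t)})-\langle g-g^{(t)},\Delta^{(t)}\rangle+\frac\rho2\|\Delta^{(t)}\|_1^2$$
is nonnegative by (4), and $V(0)\le\kappa LR$.

Add the two inequalities, substitute $z^{(t+1)}-y^{(t)}=\Delta^{(t+1)}-\Delta^{(t)}$, and apply (4) to $\langle g^{(t+1)}-g^{(t)},\Delta^{(t)}\rangle$. The result is
$$\mathcal L(z^{(t+1)},\nu)-\mathcal L(u,\nu^{(t+1)})\le V(t)-V(t+1).\tag{5}$$
We have $\mathcal L(\bar z,\nu)=F(\bar z)$ and $\mathcal L(u,\cdot)\le F(u)$. Averaging (5) therefore bounds the error by $\kappa LR/S$.

Now round the messages so that each broadcast has error at most $R/(8S)$ in $\|\cdot\|_1$, and each collected sum has error at most $L/(8S)$ in $\|\cdot\|_{1,*}$. The transmitted vectors have norms at most $3R$ and $2L$, respectively. By Assumption 1(d), $O(\log(mnS))$ bits per coordinate suffice. Rounding adds at most
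$$2L\cdot\frac R{8S}+2R\cdot\frac L{8S}=\frac{LR}{2S}$$
to (5), so the error is at most $2\kappa LR/S$.

For mirror descent, vertex 1 broadcasts $z^{(t)}$, collects a sum of subgradients, and applies step 3 with $\rho=L\sqrt S/R$. Rounding adds the same term, and the collected sums have dual norm at most $9L/8$. The standard estimate [2] bounds the error of the average of $z^{(0)},\dots,z^{(S-1)}$ by
$$\frac{\rho R^2}{2S}+\frac{(9L/8)^2}{2\rho}+\frac{LR}{2S}\le\frac{2LR}{\sqrt S}.\qquad∎$$

### D. Theorem 2

*Proof.* In (i) we may assume $\kappa\le\sqrt K$, because the class grows with $\kappa$. In (ii) set $\kappa=1$. After rescaling arguments and function values, we may take
$$R=2\sqrt K,\qquad L=8\sqrt K/\kappa.$$
The claimed error is then $1/4$. Set
$$d=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad\eta=\frac1{32K^2},\quad\ell=\Big\lfloor\frac d{2^{13}K^5}\Big\rfloor,\quad N=2^\ell,\quad\Sigma=\{\pm d^{-1/2}\}^d.$$
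Take $W=\ell$ in (i) and $W=N$ in (ii). For large $C$,
$$d\eta^2\ge8K\ell,\qquad\ell\ge n/(2^{15}K^5)\ge\sqrt n.\tag{6}$$
We work in dimension $2d+1$, adding an unused Euclidean coordinate if necessary.

*Step 1: geometry of the keys.* Draw a table and a tree as in §III-C. Let $\Pi$ be the orthogonal projection onto the span of all sums $a_{kw}+b_{kw}$. Let $\Pi_{kw}$ be the projection obtained by omitting the sum with index $(k,w)$.

Given $(I,J)$, the table keys and the unplanted tree keys are independent and uniform. Their number is at most $2KW+4N^{K-1}\le N^K$. Call the draw *regular* if:

- any two of these keys have inner product at most $\eta$ in absolute value;
- in case (i), $|\Pi v|\le\eta$ for every unplanted tree key $v$, and $|\Pi_{kw}a_{kw}|,|\Pi_{kw}b_{kw}|\le\eta$ for all $k,w$.

By Lemma 2 and (6), the probability of an irregular draw is at most
$$2^{2K\ell+1}\exp(-4K\ell)+2^{3K\ell/2}\exp(-2K\ell)\le1/8.$$

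For $w\in[W]^K$ and a root-to-leaf path $\alpha$, define
$$z_w=\sum_{k=1}^K(b_{kw_k}-a_{kw_k}),\qquad y_\alpha=p_0+\sum_{e\in\alpha}(a_e-b_e),\qquad x^\star=-\sum_{k=1}^K(a_{kJ_k}+b_{kJ_k}).$$
If $\alpha$ follows $I$ for exactly $l$ edges, then
$$y_\alpha=\sum_{k\le l}(a_{kJ_k}-b_{kJ_k})+a_{l+1,J_{l+1}}+\big(\text{a signed sum of }2(K-1-l)\text{ unplanted keys}\big).\tag{7}$$
In particular,
$$y_I+z_J=b_{KJ_K}.\tag{8}$$

Suppose that the draw is regular. Each of $z_w,y_\alpha,x^\star$ is a signed sum of at most $2K$ distinct keys. In an inner product of two such vectors, the cross terms total at most $4K^2\eta=1/8$ in absolute value. Hence
$$|z_w|^2,\ |y_\alpha|^2,\ |x^\star|^2\le2K+\tfrac18,\qquad\langle z_w,x^\star\rangle\le\tfrac18,\qquad\langle y_\alpha,x^\star\rangle\le-\tfrac78.\tag{9}$$

In case (i), fix a table pair $(a,b)$, let $\tilde\Pi$ be its projection $\Pi_{kw}$, and put $c=(a+b)-\tilde\Pi(a+b)$. Then $|c|^2\ge2-2\eta-4\eta^2\ge1$. Since $a-b$ is orthogonal to $a+b$,
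$$|\langle a-b,c\rangle|=|\langle\tilde\Pi(a-b),\tilde\Pi(a+b)\rangle|\le4\eta^2.$$
As $\Pi=\tilde\Pi+cc^\top/|c|^2$, it follows that $|\Pi(a-b)|\le3\eta$. With (7), this yields
$$|\Pi z_w|\le3K\eta\le1,\qquad|\Pi y_\alpha|\le1+3K\eta\le2.\tag{10}$$

*Step 2: the instance.* Define a convex function from the table and another from the tree:
$$\psi(x)=\Big(\max_w\langle z_w,x\rangle-\tfrac18\Big)_++\big(|x|-2\sqrt K\big)_+,$$
$$\chi(x,s)=\max\Big\{\max_\alpha\langle y_\alpha,x\rangle,\ -\tfrac38(1+s)\Big\}.$$
Draw a second independent table and tree, marked by primes. Choose vertices $i,j$ at distance $D$. For $u=(x,x',s)\in\mathbf R^{2d+1}$, let
$$f_i(u)=\psi(x)+\chi'(x',-s),\qquad f_j(u)=\psi'(x')+\chi(x,s),$$
and let all other functions be zero.

Put $h=\lceil D/2\rceil$. Every vertex at distance at least $h$ from $j$ receives the norm
$$\|u\|^2=|\Pi x|^2+\kappa^2|x-\Pi x|^2+\kappa^2|x'|^2+s^2.\tag{11}$$
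The other vertices receive the analogous norm with the two copies interchanged. They are at distance at least $D-h+1\ge h$ from $i$. Thus, in each copy, every vertex whose input involves the table is at distance at least $h$ from the vertex that holds the tree.

Suppose that both draws are regular. We check Assumption 1 for the norm (11); the other norm is symmetric. Both norms lie between $|\cdot|$ and $\kappa|\cdot|$, which gives (c) and (d). In case (ii) they are Euclidean.

Everywhere, $F\ge-\frac38(1+s)-\frac38(1-s)=-\frac34$. By (9), equality holds at $(x^\star,0,1)$. Since $\Pi x^\star=x^\star$, this point has squared norm at most $2K+\frac98\le R^2$. This gives (b).

Let $(v,v',\sigma)$ be a subgradient of $f_i$ or $f_j$. By (9) and $K\ge4$, we have $|v|,|v'|\le\sqrt{2K+1/8}+1\le2\sqrt K$. Also $|\sigma|\le1$. In case (i), (10) gives $|\Pi v|\le2$. In both cases, the squared dual norm is therefore at most
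$$4+8K/\kappa^2+1\le16K/\kappa^2.$$
This gives (a) with $L_i=L_j=L/2$.

*Step 3: a good output reveals a key.* By (8),
$$\psi(x)+\chi(x,s)\ge\langle b_{KJ_K},x\rangle-\tfrac18+\big(|x|-2\sqrt K\big)_+.$$
The right side is at least $-1/4$ unless
$$|\langle b_{KJ_K},x\rangle|>\frac{|x|}{16\sqrt K}.\tag{12}$$
The same holds for the primed copy. If the output satisfies (12) in neither copy, then $F(\hat u)\ge-1/2$. For regular draws its error is then at least $1/4$.

*Step 4: reduction to two players.* We bound the probability of (12) for the unprimed copy, without conditioning on regularity. Fix the primed draw and the protocol's randomness. We may assume that the protocol is defined on irregular draws too, by extending it arbitrarily.

Alice, holding the table, knows the input of every vertex except $j$. Bob, holding the tree, knows the input of every vertex at distance less than $h$ from $j$.

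Split the rounds into phases of length $r=\lceil h/2\rceil\ge D/4$. Given all messages from earlier phases, a message in the current phase depends only on the inputs within distance $r-1$ of its sender. If that ball omits $j$, Alice can compute the message. Otherwise the ball lies within distance $2r-2<h$ of $j$, and Bob can compute it.

One exchange therefore makes every message of the phase known to both players. The whole simulation takes at most $K-3$ exchanges and $M$ bits.

One of the players now knows the output. In a final exchange, this player announces a point $e$ within distance $1/(32\sqrt K)$ of $x/|x|$, chosen from a fixed net of the unit sphere. If $x=0$, any point will do. The net can have size at most $(1+64\sqrt K)^d\le2^{2Kd}$, so the total length is at most $M'=M+Kn$ bits.

If (12) holds, then $b_{KJ_K}$ belongs to
$$\mathcal S=\{v\in\Sigma:\ |\langle v,e\rangle|>1/(32\sqrt K)\}.$$
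By Lemma 2, this set has density at most $2\exp(-d/(2048K))\le N^{-1/12}$.

*Step 5: conclusion.* We check the hypotheses of Lemma 1 using (6), for large $C$.

- In case (i), $M'\le2n^2/(CK^{11})\le2^{31}\ell^2/(CK)$. Hence $M'\le\sqrt N$ and $KM'/(W\ell)\le2^{31}/C$.
- In case (ii), $M\le2^{\ell/4}$ and $Kn\le\ell^4$. Hence $M'\le\sqrt N\le W$.

In both cases $K/\ell\le2^{15}/C$. So the bound (2) is at most $1/8$ for large $C$, and (12) has probability at most $1/8$. The same argument applies to the primed copy.

With probability at least $1/2$, both draws are therefore regular and the error is at least $1/4$. By averaging, some fixed pair of regular draws makes the protocol fail with probability at least $1/2$. ∎

### E. Corollary 1

*Proof.* For $T\ge4D$, both $K$ and $S$ are within constant factors of $T/D$. The first regime follows from Theorems 1 and 2(i). The lower bound in the second regime is Theorem 2(ii).

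For the remaining upper bound, vertex 1 rounds the entries of $Q_1$ symmetrically to within $n^{-3}/2$ and broadcasts the result $\hat Q$. This takes $D$ rounds and $O(mn^2\log n)$ bits. By Assumption 1(d), $\frac12Q_1\preceq\hat Q\preceq\frac32Q_1$. All vertices adopt $\hat Q$, which changes the constants in Assumption 1(a), (b) and (d) by factors of at most 2. They then run the method of Theorem 1 with $\kappa=1$ for the remaining $T-D$ rounds. ∎

### F. Proposition 2

*Proof.* We have $F\ge-1=F(-\mathbf 1)$, and $\|\mathbf 1\|_i=\sqrt{2K}$ for both vertices.

The gradient $v$ of any affine piece has alternating entries $\pm1$ on an initial segment and zeros elsewhere. Thus $|v|^2\le2K$. Only the two ends of the segment survive projection, so $|\Pi_iv|^2\le2$. Hence $\|v\|_{i,*}^2\le2+2K/\kappa^2\le(L/2)^2$. Both norms lie between $|\cdot|$ and $\kappa|\cdot|$, so Assumption 1 holds.

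Let $E_r$ be the span of the first $r$ coordinate vectors. For even $r$, the matrices $Q_1^{\pm1}$ preserve $E_r$ and its orthogonal complement, and projection onto $E_r$ does not increase $f_1$. All operations of vertex 1 therefore preserve $E_r$. The same is true of vertex 2 for odd $r$.

By induction, every vector produced after $T$ rounds lies in $E_{T+1}$, so its last coordinate vanishes. Adding the longest affine pieces of $f_1$ and $f_2$ gives $F(u)\ge u_{2K}$. The error is therefore at least $1\ge\kappa LR/(6K)$. ∎
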